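# The Unlabelled Normal Lattice Determines the Shape of a Ground Atom

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalizations of an atom form a finite lattice, its normal lattice, which contains the partially isomorphic generalizations (PIGs) of Hirowatari and Arikawa. This paper asks what the lattice still says when the labels of its nodes are erased. We determine all isomorphisms between normal lattices of arbitrary atoms, and show that deciding whether one exists is as hard as graph isomorphism. For a ground atom, we prove that even the undirected covering graph of the lattice determines the shape of the atom, that is, its graph of distinct subterms without names or argument order. Hence, for a ground atom, the PIG lattice can be located up to an automorphism, and we count its possible locations exactly. Both conclusions about ground atoms fail when variables are allowed.

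## 1 Introduction

Generalization is a basic operation of machine learning. Plotkin [11] and Reynolds [12] showed that it gives atoms a lattice structure; see [2] for later developments. Hirowatari and Arikawa [5] call the lattice of all generalizations of one atom its *normal lattice*. For use in analogical reasoning, they select from it the *partially isomorphic generalizations* (PIGs), which are meant to retain the syntactic structure of the atom. Their Figure 2 shows both lattices for $p(f(a),a,b)$.

Suppose that we erase the atoms written in such a figure, and even forget which way is up. Can we still tell the structure of the original atom? Can we tell which nodes were its PIGs?

Related questions have been studied in lattice theory. Ore [10] proved that the automorphisms of a partition lattice come from permutations, which settles the automorphisms for $p(a,\ldots,a)$. Ježek [8, 9] studied definability in the ordered set of *all* terms, ordered by containment of a substitution instance. We are given only the finitely many generalizations of one atom. Birkhoff [1, Problem 8] asked when a lattice is determined by its undirected graph. Jakubík [6] showed that, for finite modular lattices, the only ambiguity is the dualization of a direct factor. He later treated other lattices under a further hypothesis on the graph isomorphism [7]. Duffus and Rival [3] treated graded lattices; see also [13]. Normal lattices need not be graded: that of $p(f(a),f(a))$ has maximal chains of lengths 3 and 4. We borrow from this literature the idea of following edges across squares. To our knowledge, the isomorphisms of normal lattices have not been determined before.

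Our answer has three parts. First, every atom has a reduced form with an isomorphic normal lattice, and all isomorphisms between the lattices of reduced atoms come from isomorphisms of their subterm graphs. Second, for a ground atom, the only symmetries that move the PIG lattice arise from one mechanism: certain occurrences of a constant can trade places with the name of that constant. This already happens in the figure of [5]. Third, for ground atoms, forgetting the orientation adds only the symmetries that turn direct factors upside down, and these factors must be chains or diamonds.

Section 2 recalls the two lattices and defines shapes. Section 3 constructs reduced forms. Section 4 determines the isomorphisms and locates the PIGs. Section 5 removes the orientation.

## 2 Normal Lattices and Shapes

We identify variants. Let $L(\alpha)$ be the normal lattice of an atom $\alpha$. We write $x\sqsubseteq y$ when $y$ is an instance of $x$, which reverses the order used in [5]. Thus the top is $\alpha$, the bottom is $0=p(X_1,\ldots,X_n)$, and the join $\vee$ is the greatest common instance.

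Positions are words of argument numbers, and $\alpha|_u$ is the subterm at $u$. The root is the empty word. Let $A(u)$ be the set of *ancestors*, or proper prefixes, of $u$. We write $u\sim v$ when $\alpha|_u=\alpha|_v$, and a *class* is an equivalence class of $\sim$. A position is *simple* if it is alone in its class. Distinct equivalent positions are incomparable, and ancestors of simple positions are simple.

For $x\in L(\alpha)$, let $S_x$ be the set of non-variable positions of $x$, including the root. The other positions of $x$ are *open*. A *block* is the set of all occurrences of one variable of $x$, and $u\equiv_x v$ means that $u$ and $v$ lie in one block. To specify $x$, we may choose any ancestor-closed set $S_x$ of non-variable positions of $\alpha$ containing the root, and any partition of the resulting open positions that refines $\sim$. Then

$$x\sqsubseteq y \iff S_x\subseteq S_y,\ \text{ and } y|_u=y|_v \text{ whenever } u\equiv_x v .$$

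For a non-variable position $u$ other than the root, let $e(u)$ be the least $x$ with $u\in S_x$. For distinct $u\sim v$, let $q(u,v)$ be the least $x$ with $x|_u=x|_v$. It has $S_x=A(u)\cup A(v)$, and $\{u,v\}$ is its only block with more than one element. Every element is a join of elements of these two kinds.

The upper covers of $x$ are the following (cf. [12]):

- an *expansion* of a block, which replaces its variable by $f(Y_1,\ldots,Y_n)$, where $\alpha$ has the symbol $f$ at that block and the $Y_i$ are new and distinct;
- a *merge* of two blocks of one class, which identifies their variables.

Indeed, these elements are pairwise incomparable, and every proper instance of $x$ in $L(\alpha)$ is an instance of one of them.

**Definition 1** ([5]) *A subterm $t$ of an atom is replaceable if it is a constant, or if it is compound and its arguments are variables that occur only inside occurrences of $t$. A PIG of $\alpha$ is obtained by repeatedly, zero or more times, replacing all occurrences of a replaceable term by one new variable.*

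The PIGs form a sublattice of $L(\alpha)$, the *PIG lattice* [5].

**Definition 2** *The shape $D(\alpha)$ is the directed multigraph whose vertices are $\alpha$ and its distinct subterms, with one edge from each vertex to each of its arguments, counted with multiplicity. Variables are marked. There are no other labels, and the edges are unordered.*

Positions are the paths from the root of $D(\alpha)$. Hence an isomorphism $D(\alpha)\to D(\beta)$, bijective on vertices and on edges, is the same thing as a bijection $\pi$ of positions such that:

- **(S1)** $\pi$ preserves the root and parents, and maps the variable positions onto the variable positions;
- **(S2)** $u\sim v$ if and only if $\pi u\sim\pi v$;
- **(S3)** if $u\sim v$, then $\pi(ui)$ and $\pi(vi)$ end in the same number.

**Lemma 1** *Transporting $S_x$ and the blocks along an isomorphism $\pi$ of shapes gives an isomorphism $\pi_*:L(\alpha)\to L(\beta)$, which maps the PIGs onto the PIGs.*

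**Proof.** For positions $u,v$ of $y$, we have $y|_u=y|_v$ exactly when $u\sim v$ and, for each word $w$, the positions $uw$ and $vw$ are both in $S_y$, or in one block, or both absent from $y$. By (S1)–(S3), $\pi$ preserves this condition. The order, replaceability and the result of a replacement are all defined in terms of parents, variable positions and equality of subterms. □

## 3 Reduced Atoms

Atoms of different shapes can have isomorphic normal lattices. For example, $p(f(a))$, $p(f(X),X)$ and $p(f(X,X))$ all give a three-element chain. We now remove this redundancy.

**Definition 3** *An occurrence of a variable or constant is commanding if its parent is an ancestor of every occurrence of that symbol. An atom is reduced if:*

- **(R1)** *it contains no constant;*
- **(R2)** *every variable occurs at least twice;*
- **(R3)** *for no occurrence $u$ of a variable is $A(u)$ a proper subset of $\bigcap_{v\ne u}A(v)$, where $v$ ranges over the other occurrences of that variable.*

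In the next lemma, a position that gains or loses an argument receives a new symbol.

**Lemma 2** *Each of the following operations preserves the normal lattice up to isomorphism.*

*(a) Delete a variable that occurs only once.*

*(b) Replace a constant $a$ everywhere by a new variable $X_a$, and append a further occurrence of $X_a$, called its anchor, to the arguments of the root.*

*(c) Move a commanding occurrence $u$ of a repeated variable so that its parent becomes any chosen ancestor common to the other occurrences.*

**Proof.** For (b), send a generalization $x$ to the atom obtained by replacing $a$ by a new variable and appending that variable as an argument. The inverse substitutes $a$ for the last argument and then drops that argument. Both maps preserve the instance relation.

In (a) and (c), the old parent has every occurrence of the variable beneath it, so it is simple. The new parent $w$ in (c) is also simple. This is clear if it is an ancestor of the old parent. If it is a descendant, another position $w'\sim w$ would have to be an ancestor of $u$, and hence of $w$, which is impossible. Thus no repeated compound subterm is modified, and $\sim$ is unchanged on the surviving positions.

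In (a), the deleted occurrence is a singleton block whenever it is open, so it carries no information. In (c), both before and after the move, $u$ is open whenever another occurrence of its variable is open. So the same data describe the elements of both lattices: the set $S_x$, the partition of the open positions other than $u$, and the block, if any, that $u$ joins. In both cases the test for $\sqsubseteq$ is unchanged, since the affected occurrence lies in no repeated compound subterm. □

Apply (a) to every variable occurring once, and then (b) to every constant. Finally, whenever $u$ violates (R3), move it under the deepest position of $\bigcap_{v\ne u}A(v)$. After this move $A(u)\subseteq A(v)$ for every $v$, so no occurrence of that variable violates (R3). We obtain, in polynomial time, a reduced atom $\alpha^+$ with $L(\alpha^+)\cong L(\alpha)$.

If $\alpha$ is ground, the construction is simple. Each constant $a$ becomes $X_a$, and its anchor is attached to $m(a)$, the deepest common ancestor of the occurrences of $a$. The position $m(a)$ is simple. The occurrences of $a$ in $x\in L(\alpha)$ become the positions that share a block with the anchor.

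## 4 Isomorphisms and the PIG Lattice

In a reduced atom, we call the variable positions *leaves*, and the remaining positions other than the root *inner*. An element is *linear* if all its blocks are singletons. Let $\lambda$ be the greatest linear element. We first recognize it from the order.

**Lemma 3** *An isomorphism between the normal lattices of reduced atoms maps $\lambda$ to $\lambda$.*

**Proof.** The join-irreducible elements are among the $e(u)$ and $q(u,v)$, and each $e(u)$ is join-irreducible. If the parents $u',v'$ of $u,v$ carry the same unary symbol, then $q(u,v)=q(u',v')\vee e(u')$ is reducible.

Suppose that they do not. By (R1), equal subterms at distinct positions of $q(u,v)$ contain a variable, and their only variable can be the repeated one, once in each. So they consist of unary symbols applied to that variable, and their positions must be $u$ and $v$. Therefore every proper generalization of $q(u,v)$ is linear, and $q(u,v)$ is join-irreducible.

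Let $\mu$ be the join of all elements lying strictly below some join-irreducible element. It is preserved by isomorphisms, and it is linear. An inner position belongs to $S_\mu$ exactly when it has an inner child, or a leaf child that is one of the two positions of a join-irreducible $q$. By (R2), this fails exactly when its subterm is $f(X)$ and $X$ occurs only inside $f(X)$. Call such positions *thin*. They are open in $\mu$, and each is equivalent to another thin position. Hence $\lambda$ is the join of $\mu$ and its expansions.

It remains to distinguish the expansions of $\mu$ from its merges. We claim that a cover $x$ of $\mu$ is an expansion if and only if there are covers $y,z$ of $\mu$ with

$$x\sqsubset x\vee y\sqsubset x\vee z .$$

If $x$ expands $u$, choose another $v\sim u$, let $y$ expand $v$, and let $z$ merge $u$ and $v$. If $x$ is a merge, then $x\vee z$ equals or covers $x$ for every cover $z$ of $\mu$, so there is no such chain. □

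A variable is a *twin* if it has exactly two occurrences and they have the same parent. Transposing these occurrences is an automorphism of the shape that acts trivially on the lattice.

**Theorem 1** *Let $\alpha$ and $\beta$ be reduced. Every isomorphism $h:L(\alpha)\to L(\beta)$ is $\pi_*$ for an isomorphism $\pi:D(\alpha)\to D(\beta)$, which is unique up to transposing occurrences of twins.*

**Proof.** *Inner positions.* By Lemma 3, $h$ maps the linear elements onto the linear elements. The join-irreducible ones are the $e(u)$, ordered as their positions are. Thus $h$ gives an isomorphism $\pi$ between the trees of non-variable positions, with $S_{h(x)}=\pi(S_x)$.

For inner positions $u,v$ open in $x$, we have $u\equiv_x v$ exactly when $e(v)\sqsubseteq x\vee e(u)$. So $\pi$ preserves blocks of inner positions. Distinct $u,v$ are equivalent exactly when they lie in one block of some $x$, and $q(u,v)$ is the least such $x$. Hence, for inner positions, (S2) holds and

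$$h(q(u,v))=q(\pi u,\pi v).\tag{1}$$

*Leaves.* The covers of $\lambda$ are the elements $c(u,v)=\lambda\vee q(u,v)$, for pairs of equivalent leaves. Two distinct pairs meet exactly when the join of their covers lies above a third cover of $\lambda$. The connected components of this relation correspond to the variables. A variable with $k$ occurrences has $\binom k2$ pairs, so $h$ matches the variables and preserves $k$.

For $k\ge3$, consider the sets $\{c(u,v):v\ne u\}$, one for each occurrence $u$. These are exactly the maximal sets of covers in the component whose pairs meet one another and in which no member lies below the join of two others. So $\pi$ extends to the leaves with $h(c(u,v))=c(\pi u,\pi v)$. The extension is unique for $k\ge3$, and there are two choices for $k=2$. Condition (S2) now holds everywhere.

Among the nonlinear elements below $c(u,v)$, the element $q(u,v)$ is the least one having no two inner positions in one block. Hence (1) also holds for leaves, and

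$$\pi(A(u)\cup A(v))=A(\pi u)\cup A(\pi v).\tag{2}$$

*Parents of leaves.* We recover the parents from the unions in (2). If $k=2$, neither of $A(u),A(v)$ properly contains the other, by (R3). So the parents are the elements of $A(u)\cup A(v)$ having no descendant in this set. We choose the extension of $\pi$ that respects them. The choice is forced unless the variable is a twin.

Let $k\ge3$, and let $T$ be the intersection of $A(v)\cup A(w)$ over all pairs of distinct occurrences. It consists of the positions that are ancestors of all but at most one occurrence. Any two of them have a common descendant, so $T$ is an ancestor-closed chain. Let $m$ be its deepest element. Since $\bigcap_{v\ne u}A(v)\subseteq T$, we have

$$\Bigl(\bigcap_{v\ne u}\bigl(A(u)\cup A(v)\bigr)\Bigr)\setminus T=A(u)\setminus T .$$

If this set is nonempty, its deepest element is the parent of $u$. If it is empty, the parent is $m$. For otherwise $m\notin A(u)$, so $m$ is an ancestor of every other occurrence, and $A(u)\subsetneq T\subseteq\bigcap_{v\ne u}A(v)$ contradicts (R3). The same rule holds in $\beta$, so (2) gives (S1).

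*Argument numbers.* For distinct equivalent inner positions $u,v$, the element $y=q(u,v)\vee e(u)$ satisfies $ui\equiv_y vj$ exactly when $i=j$. Apply $h$ to $q(ui,vi)\sqsubseteq y$. By (1),

$$q(\pi(ui),\pi(vi))\sqsubseteq q(\pi u,\pi v)\vee e(\pi u),$$

which gives (S3).

Finally, $h$ and $\pi_*$ agree on all $e(u)$ and $q(u,v)$, so they are equal. Every choice in the construction was forced, except at twins. □

**Corollary 1** *For arbitrary atoms, $L(\alpha)\cong L(\beta)$ if and only if $D(\alpha^+)\cong D(\beta^+)$.*

This also classifies all intervals between two atoms, since $[x,x\theta]$ is isomorphic to $L(p(X_1\theta,\ldots,X_k\theta))$, where $X_1,\ldots,X_k$ are the variables of $x$.

We now turn to ground atoms. A commanding occurrence $u$ of a constant $a$ is a child of $m(a)$. So $u$ and the anchor are parallel edges of $D(\alpha^+)$, and transposing them gives an automorphism of $L(\alpha)$.

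**Definition 4** *This automorphism is the exchange at $u$. Explicitly, if $x$ has a variable $Z$ at $u$, it interchanges $a$ and $Z$ at all positions other than $u$. It fixes every other $x$.*

The exchange is trivial if $a$ occurs only once. Let $c_a$ be the number of commanding occurrences of $a$, and put

$$N(\alpha)=\prod_{a\text{ occurring at least twice}}(1+c_a).$$

**Theorem 2** *Let $\alpha$ and $\beta$ be ground atoms.*

*(a) Every isomorphism $L(\alpha)\to L(\beta)$ is uniquely of the form $\tau\pi_*$. Here $\pi:D(\alpha)\to D(\beta)$ is an isomorphism, and $\tau$ is a product of exchanges, at most one for each repeated constant of $\beta$.*

*(b) It maps the PIGs onto the PIGs if and only if $\tau$ is the empty product.*

*(c) The PIG lattice has exactly $N(\alpha)$ images under the automorphisms of $L(\alpha)$, and $|\mathrm{Aut}\,L(\alpha)|=N(\alpha)\,|\mathrm{Aut}\,D(\alpha)|$.*

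**Proof.** By Theorem 1, the isomorphism comes from an isomorphism $D(\alpha^+)\to D(\beta^+)$. An anchor is commanding, so its image is a commanding occurrence of some $X_b$. These occurrences are the children of $m(b)$ that carry $X_b$. Hence at most one transposition for each $b$ makes anchors go to anchors. Deleting the anchors then gives $\pi$. The transpositions for constants occurring once act trivially, so the stated form exists.

By Lemma 1, the image of the PIG lattice of $\alpha$ is $\tau(P)$, where $P$ is the PIG lattice of $\beta$. We show that $\tau(P)$ determines $\tau$. Fix a repeated constant $b$. For each occurrence $u$ of $X_b$ in $\beta^+$, let $s_u$ be the lower cover of the top that separates $u$ from the other occurrences. There are at least three occurrences, so the $s_u$ are distinct.

When $u$ is the anchor, $s_u$ replaces every $b$ by one variable, and so is a PIG. Every other $s_u$ replaces just one occurrence of $b$. It is not a PIG, because a PIG retains either all occurrences of a constant or none. The map $\tau$ permutes the $s_u$ by its transposition for $b$. Thus $\tau(P)$ contains exactly one $s_u$, and that element identifies the transposition.

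So $\tau$ is unique. Then $\pi_*$ is determined, and it determines $\pi$ through the elements $e(u)$. This proves (a) and (b). For $\alpha=\beta$ there are $N(\alpha)$ choices of $\tau$, which gives (c). □

Thus the PIG lattice of a ground atom is invariant under all automorphisms exactly when no repeated constant has a commanding occurrence. In every other case, no definition using only the order of $L(\alpha)$ can single it out.

**Example 1** The lattice of $p(f(a),a,b)$ has 14 elements. Its shape has no nontrivial automorphism, and the second occurrence of $a$ is commanding. So the lattice has exactly one nontrivial automorphism. It interchanges the greatest PIG $p(f(X),X,Z)$ with $p(f(a),Y,Z)$, which is not a PIG.

Groundness is needed. The atoms $p(f(a))$ and $p(f(X),X)$ have isomorphic normal lattices, but they have three PIGs and one PIG, respectively.

**Corollary 2** *Deciding whether two given atoms have isomorphic normal lattices is polynomial-time equivalent to graph isomorphism, even for ground atoms. Here the numbers of symbols and arguments are unbounded. Every finite group is the automorphism group of the normal lattice of a ground atom.*

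**Proof.** Corollary 1 reduces the problem to isomorphism of marked directed multigraphs, and hence of graphs. Conversely, for a graph $H$ without isolated vertices, take an atom with one argument $f(a_i,a_j)$ for each edge $\{i,j\}$. Its shape is the directed incidence graph of $H$ with a root added. Theorem 2 and Lemma 1 give the reduction.

If $H$ is cubic, no occurrence of a constant is commanding, so the automorphism group of the lattice is that of $H$. Every finite group is the automorphism group of a cubic graph [4]. □

## 5 Forgetting the Orientation

Let $G(\alpha)$ be the undirected covering graph of $L(\alpha)$. Throughout this section, $\alpha$ and $\beta$ are ground, and $h:G(\alpha)\to G(\beta)$ is a graph isomorphism. We identify $L(\alpha)$ with $L(\alpha^+)$, and likewise for $\beta$. Blocks and classes refer to the reduced atoms.

Give the label $E(B)$ to an edge that expands a block $B$, and the label $M(K)$ to an edge that merges two blocks of a class $K$. The *size* of a label is the largest number of vertices in a connected subgraph all of whose edges have that label.

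The edges labelled $E(B)$ form a matching, so this label has size 2. The components for $M(K)$ are diagrams of partition lattices, namely those of the sets of open positions in $K$. The largest is the partition lattice of $K$ itself. So the size of $M(K)$ is the Bell number of $|K|$.

A *square* is a cycle of length four. In a lattice, it consists of an element, two of its upper covers, and their join, which covers both.

**Lemma 4** *Two distinct upper covers of $x$ lie on a square with $x$, except when one expands a block and the other merges that block with another. Two edges have the same label if and only if one is reached from the other by repeatedly passing to the opposite edge of a square.*

**Proof.** Steps on different blocks commute, and give a square whose opposite edges have equal labels. Two merges sharing a block give a square with a single label. If one step expands $B$ and the other merges $B$ with $C$, their join lies strictly above the result of expanding $B$ and $C$ separately. So it does not cover the first step. This proves the first assertion and the "if" part of the second.

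There is a least element $x_B$ having $B$ as a block. If $x$ also has this block, so does every element between $x_B$ and $x$. A maximal chain from $x_B$ to $x$ therefore carries the expansion of $B$ through successive squares. The same argument connects all merges of two fixed blocks $B,C$.

For disjoint nonempty $B,C,F\subseteq K$, take an element having these three blocks. Merging them in all ways gives a diamond, whose six edges are connected through opposite edges of squares. Hence the merge of $B,C$ is connected to those of $B,F$ and of $B\cup F,C$. These moves reduce every pair of blocks to a pair of singletons, and connect all pairs of singletons in $K$. □

Consequently $h$ induces a bijection of labels that preserves size. Opposite edges of a square point the same way. So each label is either *kept*, meaning that $h$ preserves the direction of all its edges, or *reversed*. Moreover, $M(K)\mapsto M(K')$ implies $|K|=|K'|$, and $M(K)$ must go to a merge label if $|K|\ge3$.

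The main step is that repeated compound terms cannot be turned over. For an inner class $K$ of arity $n$, let $K_i$ be the class containing the positions $ui$ with $u\in K$. The *child classes* $K_1,\ldots,K_n$ need not be distinct. If $|K|\ge2$, then

$$|K_i|\ge|K|,\quad\text{with strict inequality if $K_i$ consists of leaves,}\tag{3}$$

because the parent of an anchor is simple.

**Lemma 5** *Let $K$ be an inner class with $|K|\ge2$. The labels $M(K)$, $M(K_i)$ and $E(B)$, for nonempty $B\subseteq K$, are kept. Moreover, $M(K)$ goes to $M(K')$ for an inner class $K'$, and the labels $M(K_i)$ go onto the labels $M(K'_j)$.*

**Proof.** We use induction on the size of the subterm at $K$. Every $M(K_i)$ goes to a merge label, by induction if $K_i$ is inner, and by (3) otherwise.

Take disjoint nonempty $B,C\subseteq K$ and an element $x$ having them as blocks. Obtain $x_1$ by expanding $B$, and $x_2$ by then expanding $C$. Obtain $y_1$ from $x$ by merging $B$ and $C$, and $y_2$ by then expanding $B\cup C$. The path

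$$x_2\ \overset{E(C)}{\text{———}}\ x_1\ \overset{E(B)}{\text{———}}\ x\ \overset{M(K)}{\text{———}}\ y_1\ \overset{E(B\cup C)}{\text{———}}\ y_2$$

is closed to a cycle by $n$ merges from $x_2$ up to $y_2$, labelled $M(K_1),\ldots,M(K_n)$. We examine the image of this cycle. Only the four displayed edges can become expansions, and each of their labels occurs once on the cycle.

At least one becomes an expansion. Otherwise the image of the $M(K)$ edge would be the only edge changing the number of blocks in its class. Around a cycle, each position enters $S$ as often as it leaves, so it lies in an even number of the expanded blocks. These blocks are distinct and nonempty, so a class containing one of them contains at least three. Hence there are three or four expansions, all in one class $K'$.

Two adjacent expansion edges in $K'$ have disjoint blocks. Indeed, at their common vertex, each block is the set of all occurrences of one subterm. The two steps can then be made or undone independently, so the edges lie on a square. By Lemma 4, the displayed $M(K)$ edge lies on a square with neither of its neighbours in the path. If its image were an expansion, their images would not be, leaving at most two expansions.

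Thus $M(K)$ goes to a merge label, and the other three displayed labels go to expansion labels. Write $E(B)\mapsto E(B')$ and $E(C)\mapsto E(C')$. Then $B'$ and $C'$ are disjoint, and parity gives $E(B\cup C)\mapsto E(B'\cup C')$. Each position of $B'\cup C'$ enters $S$ once and leaves once. So these three labels are all kept or all reversed.

*Suppose that they are kept.* Then $h(x)$ has blocks $B',C'$, and $h(y_1)$ has the block $B'\cup C'$. So $M(K)$ goes to $M(K')$ and is kept. It follows that $h(y_2)$ is obtained from $h(x_2)$ by merging the $j$-th children of $B'$ with those of $C'$, for every $j$. The number of blocks therefore falls in exactly the child classes of $K'$, and rises nowhere.

Compare this with the images of the $n$ closing edges. Distinct labels affect distinct classes, and edges with the same label change the count in the same direction. Hence every $M(K_i)$ is kept, and these labels go onto the $M(K'_j)$.

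*Suppose that they are reversed.* Now $h(x)$ results from expanding $B'$ and $C'$ separately, and $h(y_1)$ from expanding $B'\cup C'$. These two elements differ by one merge. So $K'$ has arity one, $M(K)\mapsto M(K'_1)$, and $h(y_2)$ is obtained from $h(x_2)$ by merging $B'$ with $C'$. Counting blocks along the closing edges gives $n=1$ and $M(K_1)\mapsto M(K')$.

If $K_1$ consists of leaves, then (3) gives the contradiction

$$|K'|=|K_1|>|K|=|K'_1|\ge|K'| .$$

If $K_1$ is inner, the induction hypothesis makes $M(K'_1)$ the image of $M(J)$ for a child class $J$ of $K_1$. Then $J=K$, which is impossible.

So the first case holds. Every nonempty subset of $K$ occurs as $B$ or as $B\cup C$, which completes the proof. □

We call the five-element lattice $L(p(a,a))$ a *diamond*. Chains and diamonds are self-dual. The next theorem says that they supply the only new symmetries.

**Theorem 3** *Let $\alpha,\beta$ be ground and let $h:G(\alpha)\to G(\beta)$ be a graph isomorphism. The arguments of $\alpha$ can be divided between two atoms $\alpha_1,\alpha_2$ with no common subterm, so that $L(\alpha)=L(\alpha_1)\times L(\alpha_2)$ and:*

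*(a) $L(\alpha_2)$ is a possibly empty product of chains and diamonds;*

*(b) $h\circ(\mathrm{id}\times\rho)$ is a lattice isomorphism, for any order-reversing automorphism $\rho$ of $L(\alpha_2)$.*

**Proof.** If $M(K)$ is reversed and $k=|K|\ge3$, then $h$ gives an anti-isomorphism between two partition lattices on $k$ points. Counting the covers of the bottom and of the top gives $\binom k2=2^{k-1}-1$, so $k=3$. Together with Lemma 5, this leaves only two kinds of reversed label:

- $E(\{u\})$, for a simple inner position $u$;
- the merge label of a constant that occurs once or twice.

The same holds for $h^{-1}$.

From now on, $S_x$ is taken in the original ground atom. Let $u$ be a position of $\alpha$ other than the root. If $u$ carries a compound term, membership of $u$ in $S_x$ changes only along edges $E(B)$ with $u\in B$. If it carries a constant, membership changes only along edges with the merge label of that constant. In either case these edges are all kept or all reversed, and we call $u$ kept or reversed accordingly. Equivalent positions have the same status.

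Put $z_0=h^{-1}(0)$ and $z_1=h^{-1}(\beta)$. Through any vertex there is a walk from $z_0$ to $z_1$ that goes up along kept edges and down along reversed ones: take the preimage of a maximal chain. Apply this to the vertices $0$ and $\alpha$. We find that, apart from the root, $S_{z_0}$ consists exactly of the reversed positions, and $S_{z_1}$ of the kept positions.

Both sets are ancestor-closed. So each argument of $\alpha$ is wholly kept or wholly reversed. Let $\alpha_1$ and $\alpha_2$ collect these two kinds of argument. They have no common subterm, so the lattice is their product. Edges in the first factor are kept, and edges in the second are reversed.

It remains to examine $\alpha_2$. It has no repeated compound term, and each constant occurs at most twice. Suppose that $a$ occurs twice. Its three positions in $\alpha^+$ form a block of $z_0$, so three edges with its merge label meet at $z_0$. Their images have the merge label of a constant $b$ occurring twice in $\beta$, and they meet at $0$. Hence both occurrences of $b$ are arguments of $\beta$. Applying the same reasoning to $h^{-1}$ and $b$ shows that both occurrences of $a$ are arguments of $\alpha$. They contribute a diamond factor.

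All positions in the remaining arguments of $\alpha_2$ are simple. For such a position $u$, the edges changing its membership in $S_x$ are exactly those of one reversed label of size 2. The image label belongs in the same way to a simple position $u'$ of $\beta$. Starting at $z_0$ and using connectedness, we get

$$u\in S_x\iff u'\notin S_{h(x)}\qquad\text{for every }x .$$

Now $u$ is a prefix of $v$ exactly when $v\in S_x$ always implies $u\in S_x$. So $u\mapsto u'$ is an anti-embedding for the prefix order. If $u$ had two children $v,w$, then $v',w'$ would be incomparable ancestors of $u'$, which is impossible. Thus each remaining argument has the form $f_1(\cdots f_k(a)\cdots)$ with $k\ge0$, and contributes a chain factor.

This proves (a). The map in (b) preserves the direction of every edge, so it is a lattice isomorphism. □

Combining Theorems 2 and 3 with Lemma 1, we obtain the answer to our question.

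**Corollary 3** *For ground atoms $\alpha$ and $\beta$, the following are equivalent:*

*(a) $G(\alpha)$ and $G(\beta)$ are isomorphic undirected graphs;*

*(b) $L(\alpha)$ and $L(\beta)$ are isomorphic lattices;*

*(c) some isomorphism $L(\alpha)\to L(\beta)$ maps the PIG lattice onto the PIG lattice;*

*(d) $\alpha$ and $\beta$ have isomorphic shapes.*

**Example 2** Groundness is again needed. The lattices of $p(f(a,b))$ and $p(f(X),g(X))$ are dual to each other, so they have isomorphic graphs, but they are not isomorphic.

Even the decomposition into a kept and a reversed factor can fail. The six-element lattice of $p(f(X),f(X))$ is directly indecomposable. Its graph has an automorphism that interchanges $p(X,Y)$ with $p(f(X),f(Y))$, and $p(X,X)$ with $p(f(X),f(X))$. This automorphism keeps some edges and reverses others. It realizes the second case in the proof of Lemma 5, which the anchors of a ground atom exclude.

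## 6 Conclusion

PIGs were introduced to generalize an atom while retaining its structure. We have shown that, for a ground atom, this structure can be read from the bare graph of its generalizations, apart from names and argument order. Once the orientation is fixed, the PIG lattice has exactly $N(\alpha)$ indistinguishable locations, all accounted for by commanding occurrences of constants. For arbitrary atoms, the normal lattice determines precisely the shape of the reduced form.

We have not classified the isomorphisms of undirected graphs for atoms with variables. Example 2 shows that such a classification must include symmetries beyond the reversal of direct factors.

## References

[1] G. Birkhoff. *Lattice Theory (second edition)*. American Mathematical Society, 1948.

[2] D. M. Cerna and T. Kutsia. Anti-unification and generalization: a survey. arXiv:2302.00277, 2023.

[3] D. Duffus and I. Rival. Path length in the covering graph of a lattice. *Discrete Mathematics*, Vol. 19, pp. 139–158, 1977.

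[4] R. Frucht. Graphs of degree three with a given abstract group. *Canadian Journal of Mathematics*, Vol. 1, pp. 365–378, 1949.

[5] E. Hirowatari and S. Arikawa. Partially isomorphic generalization and analogical reasoning. RIFIS Technical Report 76, Kyushu University, 1993. Conference version in *Proceedings of the European Conference on Machine Learning*, 1994.

[6] J. Jakubík. On the graph isomorphism of lattices (in Russian). *Czechoslovak Mathematical Journal*, Vol. 4, pp. 131–142, 1954.

[7] J. Jakubík. On isomorphisms of graphs of lattices. *Czechoslovak Mathematical Journal*, Vol. 35, pp. 188–200, 1985.

[8] J. Ježek. The lattice of equational theories. Part II: The lattice of full sets of terms. *Czechoslovak Mathematical Journal*, Vol. 31, pp. 573–603, 1981.

[9] J. Ježek. The ordering of commutative terms. *Czechoslovak Mathematical Journal*, Vol. 56, pp. 133–154, 2006.

[10] O. Ore. Theory of equivalence relations. *Duke Mathematical Journal*, Vol. 9, pp. 573–627, 1942.

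[11] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, Vol. 5, pp. 153–163, 1970.

[12] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence*, Vol. 5, pp. 135–151, 1970.

[13] M. Stern. *Semimodular Lattices: Theory and Applications*. Cambridge University Press, 1999.
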